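# An Exact Theory of Bias Amplification in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on pooled data can show a larger error gap between groups than models trained on each group separately. Exact theories of this effect treat linear models with sample size $n$ proportional to the dimension $d$. We determine each group's test error for infinitely wide nonlinear networks of any fixed depth in the kernel regime. The result holds at every polynomial sample size, for Gaussian groups with different means and non-commuting covariances. Although the network never sees group labels, it acts as an explicit multi-task learner whose tasks are coupled through the kernel mean embeddings of the groups. This yields a sharp law. Separate networks learn a degree-$k$ component from about $d^k$ samples. The pooled network learns how that component differs between two groups only from about $d^k/\delta^2$ samples, where $\delta$ is their maximum mean discrepancy. In between, amplification can be unbounded, even for balanced groups. For centered groups, we prove that no choice of loss, sample weights, learning rate or stopping time removes a delay of one full polynomial degree. For linear labeling rules, a network with optimized features avoids the delay.

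## 1 Introduction

Trained models can exaggerate disparities in their data (Zhao et al., 2017). Bell & Sagun (2023) separated the role of the model from that of the data by comparing one network trained on all groups with one network per group. The pooled network often had the larger error gap, even with balanced groups.

Subramonian et al. (2025) computed both gaps exactly for ridge regression with linear random projections, in the limit $n\asymp d$. They left open the extension to nonlinear networks in the neural tangent kernel (NTK) regime, and noted that their method does not reach other scalings.

The extension changes the nature of the question. A linear model has one weight vector, so groups that need different weights must compromise. An infinitely wide network can recognize the group from the input and apply a different rule to each. Why should it amplify bias, and when does it stop? We answer both questions in the kernel regime.

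### 1.1 Main Contributions

- **Exact group risks.** Theorem 3.1 gives the asymptotic risk of every group whenever $n\to\infty$ at most polynomially in $d$. It covers interpolation, group reweighting, and the multiple-descent peaks at $n\asymp d^k$.
- **Bias amplification.** Between these peaks, pooling adds an explicit nonnegative error to each group's risk (Theorem 4.1). In degree $k$, this error persists throughout $d^k\ll n\ll d^k/\delta^2$ and vanishes afterwards. The formula also identifies which group bears it.
- **Limits of mitigation.** For centered groups, Theorem 5.1 bounds the risks of every predictor that kernel-regime gradient training can produce. The bound is attained when two covariances differ macroscopically. Proposition 5.2 shows that the obstruction comes from the fixed features and not from a lack of information.

### 1.2 Related Work

**Bias and heterogeneous data.** Besides Subramonian et al. (2025), precise analyses of linear predictors on several groups include Sarao Mannelli et al. (2024), Jain et al. (2024), and Moisescu-Pareja & Dohmatob (2026). Wu et al. (2026), building on Misiakiewicz & Saeed (2024), give dimension-free risk formulas for mixtures with a shared target and commuting feature covariances. Such formulas take the feature covariances as given. For a network, these operators need not commute, and finding their joint structure is the main problem. Zhai et al. (2023) show that reweighting does little for wide networks trained to interpolation. Our lower bound allows arbitrary regularization and losses.

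**High-dimensional kernel regression.** On the sphere, kernels learn one degree at a time, and the unlearned degrees act as a ridge penalty (Ghorbani et al., 2021; Xiao et al., 2022). For a single anisotropic distribution, Pandit et al. (2025) treat $n\asymp d^2$, Karkada et al. (2025) propose a Hermite ansatz, and Rizzi et al. (2026) treat polynomial kernels on power-law Gaussian data. For Gaussian mixtures with $n\asymp d$, Couillet & Benaych-Georges (2016) and Liao & Couillet (2019) show how kernels detect differences in mean and covariance. This is the precursor of the case $k=0$ of our law. Li & Ruan (2025) show that distant clusters decouple. Abedsoltan et al. (2026) prove kernel lower bounds for cluster-specific targets by counting dimensions within each Hermite degree, whereas our bound applies when $n$ far exceeds that dimension.

To our knowledge, the multi-task equivalence, the threshold $d^k/\delta^2$ for $k\ge1$, and the sharp limit on mitigation are new.

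## 2 Preliminaries

Throughout, $d\to\infty$, and $c,C>0$ are constants independent of $d$. We write $a\ll b$ for $a/b\to0$. Random $o(1)$ terms vanish in probability. Tensors carry the Frobenius norm.

### 2.1 Data Distributions

There is a fixed number $G$ of groups. Group $s$ supplies $n_s$ independent samples
$$x\sim P_s=\mathcal N(\mu_s,\Sigma_s),\qquad y=f_s(x)+\text{noise},$$
and $n=\sum_sn_s$. The noise is independent and centered, with variance $\sigma_s^2$ and bounded fourth moment. We assume
$$cI\preceq\Sigma_s\preceq CI,\qquad \|\mu_s\|^2+\operatorname{tr}\Sigma_s=d .$$
The second condition only fixes a scale, since the network receives the normalized input $u=x/\|x\|$. Put $\rho_{st}=\langle\mu_s,\mu_t\rangle/d$.

Let $\mathbb S_k$ be the space of symmetric $k$-tensors on $\mathbb R^d$, and let $\Sigma_{k,s}$ be the restriction of $\Sigma_s^{\otimes k}$ to it. The Hermite tensor $W_{k,s}(x)$ is the part of $(x-\mu_s)^{\otimes k}/\sqrt{k!}$ orthogonal in $L^2(P_s)$ to polynomials of lower degree. We expand
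$$f_s=\sum_{k\ge0}\langle\theta_{k,s},W_{k,s}\rangle .$$
The $k$th term has squared $L^2(P_s)$ norm $\|\theta_{k,s}\|_{k,s}^2$, where $\|\theta\|_{k,s}^2:=\langle\theta,\Sigma_{k,s}\theta\rangle$. For smooth $f_s$ we have $\theta_{k,s}=\mathbb E_s\nabla^kf_s/\sqrt{k!}$. We write $\theta_k=(\theta_{k,s})_{s\le G}$, and $f_{s,>j}$ for the sum of the terms with $k>j$.

### 2.2 Models and Metrics

**Wide networks.** In the kernel regime, an infinitely wide fully connected network with zero initial output performs regression with its NTK (Jacot et al., 2018; Chizat et al., 2019). We work directly with this limit:
$$K(x,x')=h(\langle u,u'\rangle),\qquad h(\rho)=\sum_{m\ge0}a_m\rho^m,\qquad a_m>0,\quad h(1)<\infty .$$
Here $h$ does not depend on $d$ and need not be differentiable at $\pm1$. This covers ReLU networks with at least two hidden layers or with Gaussian biases. Indeed, composing a non-polynomial series with an inner series that has positive constant and linear terms makes every coefficient positive, when both series have nonnegative coefficients.

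**Learning.** Fix penalties $\lambda_s\in[0,C]$, and let $s_i$ be the group of sample $i$. With $\mathbf K$ the Gram matrix, the pooled model is
$$\widehat f=\sum_i\widehat c_iK(\cdot,x_i),\qquad \widehat c=\big(\mathbf K+\operatorname{diag}(\lambda_{s_i})\big)^{-1}y .$$
Equal penalties give ordinary training, which uses no group labels. Zero penalties give interpolation, and unequal ones give group reweighting. The separate model $\widehat f_s$ is the same estimator fitted to group $s$ alone. The risk on group $s$ is $R_s(g)=\mathbb E_s(g-f_s)^2$.

**Definition 2.1** (Bell & Sagun, 2023; Subramonian et al., 2025). The expected and observed difficulty disparities are
$$EDD=|R_2(\widehat f_2)-R_1(\widehat f_1)|,\qquad ODD=|R_2(\widehat f)-R_1(\widehat f)|.$$
Bias is *amplified* if $ADD=ODD/EDD>1$. We use realized risks in place of their expectations.

## 3 Theoretical Analysis

**Assumption 3.1 (Scaling).** We have $n\to\infty$, $n_s\ge cn$, and $n\le d^\kappa$ for a fixed integer $\kappa\ge1$.

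**Assumption 3.2 (Distinguishable groups).** One of the following holds uniformly over unit vectors $\gamma\in\mathbb R^G$ with $\sum_s\gamma_s=0$:

- (a) all means vanish and $\|\sum_s\gamma_s\Sigma_s\|_F\to\infty$;
- (b) $\|\sum_s\gamma_s\mu_s\|\to\infty$.

The divergence may be arbitrarily slow. For $G=1$ the assumption is vacuous.

**Assumption 3.3 (Generic targets).** The $f_s$ may be random and mutually dependent, but are independent of the inputs and noise. With probability tending to one, $\|f_s\|_{L^4(P_s)}\le C$. For each $k$ and each deterministic sequence of orthogonal projections $\Pi$ on $\mathbb S_k$ of rank $O(d^{k-1})$, we have $\|\Pi\theta_{k,s}\|=o(1)$. If all means vanish, this is required only for rank $O(d^{k-2})$.

Linear targets with weights $\mathcal N(0,\Theta/d)$ and $\|\Theta\|\le C$ qualify, as do the single-index targets of Corollary 4.2. For centered groups, every linear target of bounded norm qualifies.

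### 3.1 Main Result: Wide Networks as Multi-Task Learners

**Definition 3.1.** Let $\ell=2\kappa$. For $k\le\ell$, define the $G\times G$ matrix
$$\Gamma_k(s,t)=\mathbb E\,h^{(k)}(\langle u,u'\rangle),\qquad x\sim P_s,\ x'\sim P_t\text{ independent}.$$
For $\alpha\in(0,\infty)^G$, define operators on $\mathbb S_k^G$ by
$$\mathcal C_k=d^{-k}\,\Gamma_k\otimes I,\qquad A_k=\operatorname{diag}(\alpha_s\Sigma_{k,s}),\qquad \Omega_k=\mathcal C_k(I+A_k\mathcal C_k)^{-1}.$$
Write $\Omega_k^{st}$ for the blocks of $\Omega_k$. Let $\alpha$ be the unique positive solution of
$$\frac{n_s}{\alpha_s}=\lambda_s+\nu_s+\sum_{k\le\ell}\operatorname{tr}(\Sigma_{k,s}\Omega_k^{ss}),\qquad \nu_s=h(1)-\sum_{k\le\ell}\frac{h^{(k)}(\rho_{ss})}{k!}(1-\rho_{ss})^k. \tag{1}$$
Finally, let $e_k=(I+\mathcal C_kA_k)^{-1}\theta_k$ and
$$B_s=\sum_{k\le\ell}\|e_{k,s}\|_{k,s}^2+\|f_{s,>\ell}\|^2,\qquad V_{st}=\frac{\alpha_t^2}{n_t}\sum_{k\le\ell}\operatorname{tr}\big(\Sigma_{k,s}\Omega_k^{st}\Sigma_{k,t}\Omega_k^{ts}\big).$$

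**Theorem 3.1.** *Under Assumptions 3.1–3.3, these quantities are well defined for large $d$, and $\|(I-V)^{-1}\|\le C$. With $\sigma^2=(\sigma_s^2)_{s\le G}$,*
$$\big(R_s(\widehat f)\big)_{s\le G}=(I-V)^{-1}(B+V\sigma^2)+o(1).$$
*The risk $R_s(\widehat f_s)$ of a separate model is given by the case $G=1$.*

The proof is in Appendices A–C.

**Interpretation.** The learned coefficients $\theta_k-e_k$ minimize
$$\sum_s\alpha_s\|\theta_{k,s}-\vartheta_s\|_{k,s}^2+d^k\sum_{s,t}(\Gamma_k^{-1})_{st}\langle\vartheta_s,\vartheta_t\rangle \tag{2}$$
over $\vartheta\in\mathbb S_k^G$. This is regularized multi-task learning in the sense of Evgeniou & Pontil (2004), with one task per group. The task covariance $\Gamma_k$ is the Gram matrix of the groups' mean embeddings for the kernel $h^{(k)}$. Depth and activation enter only through $h$.

**Technical difficulty.** The matrix $\Gamma_k$ often converges to a matrix of rank one. Its small eigenvalues may barely exceed $d^{-2}$, yet they decide the risk at order one. They must therefore be tracked with vanishing *relative* error. We do this by constructing approximate primal and dual solutions of the population problem.

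## 4 Bias Amplification

### 4.1 The Amplification Window

Take $G=2$ and $\|\mu_s\|^2=o(d)$. Define
$$\delta_k^2=(k+1)!\,a_{k+1}\frac{\|\mu_1-\mu_2\|^2}{d}+\frac{(k+2)!}{2}\,a_{k+2}\frac{\|\Sigma_1-\Sigma_2\|_F^2}{d^2}.$$
Appendix D shows that $\delta_k$ is asymptotically the maximum mean discrepancy (Gretton et al., 2012) between the groups for the kernel $h^{(k)}$. Each $\delta_k$ has the same order as $\delta:=\delta_0$.

**Theorem 4.1.** *In this setting, suppose that Assumptions 3.1–3.3 hold and $d^j\ll n\ll d^{j+1}$ for an integer $j\ge0$. Put*
$$\pi_s=\frac{n_s/n}{\lambda_s+\sum_{m>j}a_m},\qquad Z_{k,s}=(\pi_s\Sigma_{k,s})^{-1}.$$
*Then $R_s(\widehat f_s)=\|f_{s,>j}\|^2+o(1)$ and $R_s(\widehat f)=R_s(\widehat f_s)+X_s+o(1)$, where*
$$X_s=\sum_{k=0}^j\Big\|Z_{k,s}\Big(Z_{k,1}+Z_{k,2}+\frac{n\delta_k^2}{d^k}I\Big)^{-1}(\theta_{k,1}-\theta_{k,2})\Big\|_{k,s}^2. \tag{3}$$

Let $E=\|f_{2,>j}\|^2-\|f_{1,>j}\|^2$. Then $EDD=|E|+o(1)$ and $ODD=|E+X_2-X_1|+o(1)$, which determines when bias is amplified. Because $X_s\ge0$, pooling can narrow the gap in this regime only by harming the better-served group.

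**Phase diagram.** Away from the peaks, a component of degree $k$ passes through three phases.

| Sample size | Separate networks | Pooled network |
|---|---|---|
| $n\ll d^k$ | do not learn it | does not learn it |
| $d^k\ll n\ll d^k/\delta^2$ | learn both rules | learns one shared compromise |
| $n\gg d^k/\delta^2$ | learn both rules | learns both rules |

For centered groups $\delta^2=O(1/d)$, so pooling costs at least one full degree. At the other extreme, if $\|\mu_1-\mu_2\|\ge c\sqrt d$, then $\Gamma_k\succeq cI$ by (6) below. In that case $e_k\to0$ as soon as $n\gg d^k$, and the middle phase disappears.

**Mechanism.** The construction in Lemma C.1 explains the threshold. To apply different rules, the network multiplies a degree-$k$ polynomial by a gate that recognizes the group. The polynomial has squared kernel norm of order $d^k$, and the gate has squared norm of order $\delta^{-2}$. These costs multiply, while $n$ samples support a squared norm of order $n$.

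### 4.2 Which Group Bears the Error

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\lambda_1=\lambda_2$ and $n_s/n\to p_s$. Suppose that $\Sigma_s$ acts as a fixed scalar $r_s$ on a common subspace of dimension at least $cd$. Let $v$ be a uniform unit vector in that subspace, and take $f_s=b_s\langle v^{\otimes k},W_{k,s}\rangle$ with fixed $b_1\ne b_2$ and $k\le j$. Then $EDD\to0$.*

*If $n\ll d^k/\delta^2$, then*
$$R_1(\widehat f)\to(b_1-b_2)^2\frac{r_1^k\,(p_2r_2^k)^2}{(p_1r_1^k+p_2r_2^k)^2},\qquad \frac{R_2(\widehat f)}{R_1(\widehat f)}\to\Big(\frac{p_1}{p_2}\Big)^2\Big(\frac{r_1}{r_2}\Big)^k .$$
*Hence $ADD\to\infty$ unless the last limit equals one. If $n\gg d^k/\delta^2$, both pooled risks vanish.*

A minority is penalized by the square of the size imbalance. With balanced groups, the network favors the group in which the relevant direction has larger variance, by a factor exponential in the degree.

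The groups need not disagree about labels for (3) to be positive. For centered groups with $r_1\ne r_2$, the common rule $f_1=f_2=\langle v,x\rangle^3$ has different linear coefficients $\theta_{1,s}=3r_sv$.

## 5 Minority-Group Bias and Mitigation

Can a different training procedure protect the disadvantaged group? In the kernel regime, every update built from linear combinations of per-sample gradients keeps the predictor in
$$\mathcal S=\operatorname{span}\{K(\cdot,x_i):i\le n\}.$$
This includes gradient descent and SGD with any loss, sample weights, momentum, learning rates, stopping time, or decay toward initialization. In particular, it includes group distributionally robust optimization (Sagawa et al., 2020).

**Theorem 5.1.** *Suppose that all means vanish, Assumptions 3.1 and 3.3 hold, and $n\le d^{j+1-\varepsilon}$ for an integer $j\ge0$ and some $\varepsilon>0$. For all fixed $q_1,\dots,q_G>0$,*
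$$\inf_{g\in\mathcal S}\sum_sq_sR_s(g)\ \ge\ \sum_sq_s\|f_{s,>j}\|^2+\min_{\theta\in\mathbb S_j}\sum_sq_s\|\theta-\theta_{j,s}\|_{j,s}^2-o(1).$$
*If also $G=2$, $\|\Sigma_1-\Sigma_2\|_F^2\ge cd$ and $n\gg d^j$, then $\widehat f$ attains this bound up to $o(1)$ for suitable $\lambda_1,\lambda_2$.*

The proof is in Appendix E. The infimum may use the group labels and even the true targets. When $n\gg d^j$, separate networks incur only the first sum. Reweighting can move the second term between groups, but no procedure with output in $\mathcal S$ can remove it.

For linear targets $f_s=\langle w_s,x\rangle$, some group therefore has risk at least $c\|w_1-w_2\|^2-o(1)$ for all $n\le d^{2-\varepsilon}$. Optimizing the features removes this barrier. Let $\mathcal N_\beta$ consist of the networks $\sum_ic_i\operatorname{ReLU}(\langle v_i,\sqrt d\,u\rangle+b_i)$ with $\sum_i|c_i|(\|v_i\|+|b_i|)\le\beta$, with output clipped to $[-\beta,\beta]$.

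**Proposition 5.2.** *Take two centered groups with $\|\Sigma_1-\Sigma_2\|_F^2\ge cd$, $n_s\ge cn$, and linear targets of bounded norm. Let $n\gg d$ and $\beta=(n/d)^{1/8}$. If $\widehat g$ minimizes the pooled mean squared training error over $\mathcal N_\beta$ to within $1/n$, then $R_s(\widehat g)=o(1)$ for both groups.*

This estimator uses no group labels. The proposition, proved in Appendix F, concerns global minimizers and makes no claim about gradient descent.

## 6 Conclusion

A wide network in the kernel regime learns differences between groups later than it learns what they share, by a factor $\delta^{-2}$ in sample size. Theorem 3.1 gives the resulting risks exactly, and Theorem 5.1 shows that for centered groups the delay survives any change of training objective.

The results assume infinite width, normalized inputs, well-conditioned Gaussian groups and generic targets. Groups that differ only by scale coincide after normalization, so they fall outside Assumption 3.2. The errors are additive $o(1)$, so we do not determine $ADD$ when both disparities vanish. Whether gradient descent with feature learning attains the sample size in Proposition 5.2 remains open.

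---

# Appendix

We write $z=x/\sqrt d$, $M_j^s=\mathbb E_su^{\otimes j}$, $M_j^\gamma=\sum_s\gamma_sM_j^s$ for $\gamma\in\mathbb R^G$, and $(m)_k=m!/(m-k)!$. The notation $X=O_*(a)$ means $\|X\|_{L^q}\le C_qa$ for every fixed $q$ and large $d$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. We freely use Gaussian hypercontractivity: a polynomial $g$ of bounded degree satisfies $g=O_*(\|g\|_{L^2})$.

## A Reduction to a Polynomial Kernel

By Wick's formula, $\mathbb E_sz^{\otimes j}$ is a sum of boundedly many permuted tensor products of two kinds of factor. The factor $\mu_s/\sqrt d$ has norm at most one. The factor $\Sigma_s/d$ has Frobenius norm $O(d^{-1/2})$ and operator norm $O(1/d)$.

**Lemma A.1.** *Fix $j\ge0$ and $a\in\mathbb R$. Under $P_s$, uniformly over unit $U\in\mathbb S_j$:*

1. $\|z\|^a=1+O_*(d^{-1/2})$ *and* $\mathbb E\|z\|^a=1+O(1/d)$.
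2. *The Hermite component of degree $i$ of $\langle U,z^{\otimes j}\rangle$ is* $O_*(d^{-i/2})$.
3. $\mathbb E[\|z\|^az^{\otimes j}]=\mathbb Ez^{\otimes j}+O(1/d)$. *In particular,* $M_j^s=\mathbb E_sz^{\otimes j}+O(1/d)$.
4. $\langle U,u^{\otimes j}-M_j^s\rangle=O_*(d^{-1/2})$. *This improves to $O_*(1/d)$ if $\mu_s=0$ and $j$ is even.*

*Proof.* The polynomial $\|z\|^2$ has mean one, variance $O(1/d)$, and bounded negative moments of each fixed order. Taylor's theorem gives part 1.

For part 2, the degree-$i$ coefficient is a constant times $d^{-i/2}$ times the contraction of $U$ with the bounded tensor $\mathbb Ez^{\otimes(j-i)}$.

For part 3, put $g=\langle U,z^{\otimes j}\rangle$. Then $\mathbb E[\|z\|^ag]-\mathbb Eg=\operatorname{Cov}(\|z\|^a,g)+(\mathbb E\|z\|^a-1)\mathbb Eg=O(1/d)$.

For part 4, use $\langle U,u^{\otimes j}\rangle=\|z\|^{-j}g$ with parts 1 and 2. If $\mu_s=0$ and $j\ge2$ is even, then $\mathbb Eg=O(d^{-1/2})$ and $g$ has no linear component. Hence $\|z\|^{-j}g=\mathbb Eg+O_*(1/d)$. ∎

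**Lemma A.2.** *Let $N=4\kappa+4$. There are a fixed $L\ge N$ and polynomials $p(\rho)=\sum_{m\le L}\tilde a_m\rho^m$, depending on $d$, such that $\tilde a_m\in[c,C]$, $h(1)-p(1)\in[c,C]$, and*
$$|(h-p)^{(k)}(\rho)|\le C|\rho-\rho_{st}|^{N-k}(1-|\rho|)^{-k}\qquad(k\le\ell,\ |\rho|<1,\ s,t\le G). \tag{4}$$
*If all $\rho_{st}\to0$, then $\tilde a_m\to a_m$.*

*Proof.* Since $\operatorname{tr}\Sigma_s\ge cd$, all $|\rho_{st}|$ are at most some fixed $\rho_0\in(0,1)$. Let $h_{>L}=\sum_{m>L}a_m\rho^m$. Let $p_0$ be its Hermite interpolant at the $G^2$ nodes $\rho_{st}$, each repeated $N$ times, so that $\deg p_0<G^2N$. By Newton's formula, the coefficients of $p_0$ are bounded by
$$C\max_{i<G^2N}\ \sup_{|\rho|\le\max|\rho_{st}|}|h_{>L}^{(i)}(\rho)|\ \le\ C\,h_{>L}(1)\sup_{m>L}m^{G^2N}\rho_0^{m-G^2N},$$
with $C$ independent of $L$. The last supremum vanishes as $L\to\infty$. For a large fixed $L\ge G^2N$, the polynomial $p=h-h_{>L}+p_0$ therefore has $\tilde a_m\in[a_m/2,2a_m]$ and $h(1)-p(1)\ge h_{>L}(1)/2$. If the nodes tend to zero, the left side of the display also tends to zero.

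The function $h-p$ vanishes to order $N$ at every node. Taylor's theorem gives (4) for $|\rho|\le(1+\rho_0)/2$, and Cauchy's estimate gives it elsewhere. ∎

**Reduction.** Let $\phi(u)=\bigoplus_{m\le L}\sqrt{\tilde a_m}\,u^{\otimes m}$ be the feature map of the kernel $K_p=p(\langle u,u'\rangle)$. Put $\phi_i=\phi(u_i)$ and $\lambda_s'=\lambda_s+h(1)-p(1)\in[c,C]$.

For independent points from groups $s$ and $t$, we have $\langle u,u'\rangle=\rho_{st}+O_*(d^{-1/2})$. Thus (4) gives
$$(K-K_p)(x,x')=O_*(d^{-N/2}). \tag{5}$$
The matrices $\mathbf K+\operatorname{diag}(\lambda_{s_i})$ and $\mathbf K_p+\operatorname{diag}(\lambda'_{s_i})\succeq cI$ have the same diagonal, so they differ by $O_P(nd^{-N/2})$ in norm. Since $\|y\|=O_P(\sqrt n)$, the two predictors differ by $O_P(n^2d^{-N/2})=o(1)$ in every $L^2(P_s)$. We may therefore replace $\widehat f$ by $\langle\widehat w,\phi\rangle$, where
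$$\widehat w=\arg\min_w\Big\{\|w\|^2+\sum_i(y_i-\langle w,\phi_i\rangle)^2/\lambda_{s_i}'\Big\}.$$

**Lemma A.3.** *Under each $P_s$, with $g=\langle w,\phi\rangle$:*

1. $\phi^\top Q\phi-\mathbb E\,\phi^\top Q\phi=O_*(d^{-1/2})$ *uniformly over* $\|Q\|\le1$.
2. $g=O_*(\|g\|_{L^2}+d^{-\kappa}\|w\|)$.
3. $\|g_{>\ell}\|_{L^2}\le Cd^{-(\ell+1)/4}\|w\|$.

*Proof.* Replace $u$ by $z/\max(\|z\|,1/2)$, which changes it with exponentially small probability. The quadratic form is then bounded and $C$-Lipschitz in $z$, so Gaussian concentration gives part 1.

Next, write $u^{\otimes m}=\|z\|^{-m}z^{\otimes m}$ and expand $\|z\|^{-m}$ to order $2\kappa$ in $\|z\|^2-1$. This writes $g$ as a polynomial of bounded degree plus $O_*(d^{-\kappa}\|w\|)$, which proves part 2.

By Lemma A.1(2), that polynomial is a sum of terms of degree at most $2i+i'$ and size $O_*(d^{-(i+i')/2}\|w\|)$. A term contributes to $g_{>\ell}$ only if $i+i'\ge(\ell+1)/2$. This proves part 3. ∎

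**Lemma A.4.** *Let $\widetilde\Gamma_k(s,t)=\mathbb E\,p^{(k)}(\langle u,u'\rangle)$. For $k\le\ell$, we have $\Gamma_k=\widetilde\Gamma_k+O(d^{-2})$. Moreover, $\lambda_{\min}(\Gamma_k)\gg\epsilon_d^2$, where $\epsilon_d=d^{-1}$ under Assumption 3.2(a) and $\epsilon_d=d^{-1/2}$ under Assumption 3.2(b).*

*Proof.* We have $1-\langle u,u'\rangle^2=\|z'-\langle z',u\rangle u\|^2/\|z'\|^2$. Given $u$, the numerator is the squared norm of a Gaussian vector with $d-1$ directions of variance at least $c/d$. Hence $(1-|\langle u,u'\rangle|)^{-1}=O_*(1)$. The first claim follows from (4), since $N-k\ge4$.

For the second claim, expand
$$\gamma^\top\widetilde\Gamma_k\gamma'=\sum_{m=k}^L\tilde a_m(m)_k\langle M_{m-k}^\gamma,M_{m-k}^{\gamma'}\rangle. \tag{6}$$
For unit $\gamma$, Lemma A.1 gives $M_0^\gamma=\sum\gamma_s$ and $M_1^\gamma=\sum\gamma_s\mu_s/\sqrt d+O(1/d)$. In case (a) it also gives $M_2^\gamma=\sum\gamma_s\Sigma_s/d+O(1/d)$.

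Suppose $\gamma^\top\widetilde\Gamma_k\gamma=O(\epsilon_d^2)$ along a subsequence. Then $\gamma$ is within $O(\epsilon_d)$ of a unit vector $\bar\gamma$ with zero sum. For this vector, $\|\sum\bar\gamma_s\Sigma_s\|_F$ is bounded in case (a), and $\|\sum\bar\gamma_s\mu_s\|$ is bounded in case (b). This contradicts Assumption 3.2. ∎

## B From Samples to Populations

This appendix adapts standard leave-one-out and contraction arguments (see Louart & Couillet, 2018) and the small-ball method (Mendelson, 2015). The resulting formula has the same form as that of Wu et al. (2026). We need it without commutativity and for different targets.

Let $\mathcal L=\bigoplus_sL^2(P_s)$, let $I_s$ project onto the $s$th summand, and let $f=(f_s)\in\mathcal L$. Identify $\alpha\in(0,\infty)^G$ with the operator $\sum_s\alpha_sI_s$. For an operator $\mathbb K\succeq0$ on $\mathcal L$ with $\operatorname{tr}\mathbb K\le C$, define
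$$\Omega=\mathbb K(I+\alpha\mathbb K)^{-1},\qquad\tau_s=\operatorname{tr}I_s\Omega,\qquad V_{st}=\frac{n_t\operatorname{tr}(I_s\Omega I_t\Omega)}{(\lambda_t'+\tau_t)^2},$$
$$r=(I+\mathbb K\alpha)^{-1}f,\qquad B_s=\|I_sr\|^2 .$$

**Lemma B.1.** *On $\alpha\in[cn,Cn]^G$, the quantities $\tau$ and $V$ are bounded and $C$-Lipschitz in $\alpha/n$, and in $\mathbb K$ for the trace norm. The residual $r$ is bounded and $C$-Lipschitz in $\alpha/n$.*

*For $b\in[0,1]^G$, the map*
$$\Phi_s(\alpha)=nb_s+\frac{n_s}{\lambda_s'+\tau_s(\alpha)}$$
*takes values in $[cn,Cn]^G$ and is a $(1-c)$-contraction for the metric $\|\log\alpha-\log\alpha'\|_\infty$. At its unique fixed point $\alpha(b)$, we have $\|(I-V)^{-1}\|\le C$ and $\partial\alpha/\partial b=n(I-V^\top)^{-1}$.*

*Proof.* Write $\Omega=\alpha^{-1/2}Y\alpha^{-1/2}$, where $Y=X(I+X)^{-1}$ and $X=\alpha^{1/2}\mathbb K\alpha^{1/2}$. Then $\|Y\|\le1$ and $\operatorname{tr}Y\le Cn$, and the resolvent identity gives $\|Y-Y'\|_1\le\|X-X'\|_1$. This proves the claims about $\tau$ and $V$. The claims about $r$ follow from $\|\Omega\|\le C/n$, $r=f-\Omega\alpha f$, and $r(\alpha)-r(\alpha')=\Omega(\alpha)(\alpha'-\alpha)r(\alpha')$.

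Since $\partial\Omega/\partial\alpha_t=-\Omega I_t\Omega$, the Jacobian of $\Phi$ is the entrywise nonnegative matrix $V^\top$. Since $\Omega\alpha\Omega\preceq\Omega$ and $0\le\tau_s\le\operatorname{tr}\mathbb K$,
$$\sum_t\frac{\partial\log\Phi_s}{\partial\log\alpha_t}\le\frac{\operatorname{tr}(I_s\Omega\alpha\Omega)}{\lambda_s'+\tau_s}\le\frac{\tau_s}{\lambda_s'+\tau_s}\le1-c .$$
At the fixed point, this logarithmic Jacobian is $\alpha^{-1}V^\top\alpha$. A Neumann series and implicit differentiation finish the proof. ∎

From now on, $\iota w=(\langle w,\phi\rangle)_{s\le G}\in\mathcal L$ and $\mathbb K=\iota\iota^*$.

**Proposition B.2.** *With $V$ and $B$ evaluated at $\alpha(0)$, the risks of $\langle\widehat w,\phi\rangle$ equal $(I-V)^{-1}(B+V\sigma^2)+o(1)$.*

*Proof.* Condition on targets that satisfy the $L^4$ bound. Let $\mathcal E_s(w)=\mathbb E_s(y-\langle w,\phi\rangle)^2$, and define
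$$F(b)=\frac1n\min_w\Big\{\|w\|^2+\sum_i\frac{(y_i-\langle w,\phi_i\rangle)^2}{\lambda_{s_i}'}+n\sum_sb_s\mathcal E_s(w)\Big\},$$
$$\bar F(b)=\frac1n\min_w\Big\{\|w\|^2+\sum_s\alpha_s(b)\mathcal E_s(w)\Big\}.$$
The second minimizer has residual $r$. By the envelope theorem and Lemma B.1, $\nabla\bar F=(I-V)^{-1}(B+\sigma^2)$, and this gradient is $C$-Lipschitz in $b$. Also $\partial_sF(0)=\mathcal E_s(\widehat w)$. It therefore suffices to prove $\nabla F(0)-\nabla\bar F(0)=o(1)$.

**Step 1: $F(b)-\bar F(b)=o(1)$ for each fixed $b\in(0,1]^G$.** Constants in this step may depend on $b$. Set $\psi=(\phi,y/\sqrt n)$, $S_s=\mathbb E_s\psi\psi^\top$, and
$$Q=\Big(I+n\sum_sb_sS_s+\sum_i\psi_i\psi_i^\top/\lambda_{s_i}'\Big)^{-1}.$$
By the Schur complement formula, the last diagonal entry of $Q$ is $1/(1+F(b))$. Let $Q_i$ omit sample $i$, and put
$$\bar\tau_s=\mathbb E\operatorname{tr}S_sQ,\qquad\omega_s=\frac1{\lambda_s'+\bar\tau_s},\qquad\widehat\omega_i=\frac1{\lambda_{s_i}'+\psi_i^\top Q_i\psi_i},$$
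$$\tilde\alpha_s=nb_s+n_s\omega_s,\qquad\widetilde Q=\Big(I+\sum_s\tilde\alpha_sS_s\Big)^{-1}.$$
Then $Q=Q_i-\widehat\omega_iQ_i\psi_i\psi_i^\top Q_i$ and $Q\psi_i/\lambda'_{s_i}=\widehat\omega_iQ_i\psi_i$.

Each $Q'\in\{Q_i,\widetilde Q\}$ satisfies $\|Q'\|\le1$ and $\|S_s^{1/2}Q'S_s^{1/2}\|\le C/n$. For a unit vector $v$, the variable $\psi_i^\top Q'v$ thus has conditional $L^2$ norm $O(n^{-1/2})$ given $Q'$. Its label term has $L^4$ norm $O(n^{-1/2})$. Applying Lemma A.3(2) to the feature term gives
$$\|\psi_i^\top Q'v\|_{L^4}\le Cn^{-1/2}. \tag{7}$$

We also have $|\operatorname{tr}S_s(Q-Q_i)|\le C/n$. By the Efron–Stein inequality and (7), both $\operatorname{tr}S_sQ$ and $v^\top Qv$ have variance $O(1/n)$. The label coordinate contributes $O(n^{-1/2})$ in $L^2$ to $\psi_i^\top Q_i\psi_i$. Lemma A.3(1) now gives $\max_i\|\widehat\omega_i-\omega_{s_i}\|_{L^2}\to0$.

The resolvent identity and the independence of $Q_i$ and $\psi_i$ yield
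$$v^\top(\mathbb EQ-\widetilde Q)v=\sum_i\mathbb E\Big[(v^\top Q_i\psi_i)\Big((\omega_{s_i}-\widehat\omega_i)\,\psi_i^\top\widetilde Qv-\omega_{s_i}\widehat\omega_i\,\psi_i^\top Q_iS_{s_i}\widetilde Qv\Big)\Big].$$
The first terms sum to $o(1)$ by (7) and Hölder's inequality. The second terms sum to $O(1/n)$, because $\|\psi_i^\top Q_iS_{s_i}\widetilde Qv\|_{L^2}\le Cn^{-3/2}$. Hence $\|\mathbb EQ-\widetilde Q\|\to0$.

Since $\operatorname{tr}S_s\le C$, we get $\bar\tau_s=\operatorname{tr}S_s\widetilde Q+o(1)$. This trace is $\tau_s(\tilde\alpha)$ computed for the kernel $\langle\psi,\psi'\rangle$, acting on functions of $(x,y)$. That kernel operator differs from $\mathbb K$ by $O(1/n)$ in trace norm. Lemma B.1 gives $\Phi_s(\tilde\alpha)/\tilde\alpha_s\to1$, and then $\tilde\alpha_s/\alpha_s(b)\to1$. The last diagonal entry of $\widetilde Q$ is therefore $1/(1+\bar F(b))+o(1)$. Since $\bar F$ is bounded, Step 1 follows.

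**Step 2: coercivity.** With probability tending to one,
$$\|w\|^2+\sum_i\langle w,\phi_i\rangle^2/\lambda_{s_i}'\ge cn\|\iota w\|^2\quad\text{for all }w. \tag{8}$$
To see this, fix $s$ and normalize $g=\langle w,\phi\rangle$ so that $\mathbb E_sg^2=1$. For a small constant $\eta$, the first term suffices when $\|w\|^2>\eta n$. For the remaining $w$, Lemma A.3(2) bounds $\mathbb E_sg^4$. Thus $\mathbb E_s\min(g^2,C_0)\ge1/2$ for a constant $C_0$ independent of $\eta\le1$.

By symmetrization and contraction, the expected uniform deviation of the empirical mean of $\min(g^2,C_0)$ is at most $C\sqrt{C_0\eta}$. Choose $\eta$ to make this at most $1/8$. McDiarmid's inequality then puts all these empirical means above $1/4$ with probability tending to one. Summing over groups proves (8).

**Step 3: differentiation.** At $\widehat w$, the left side of (8) is at most $\sum_iy_i^2/\lambda_{s_i}'$. This is at most $Cn$ with probability tending to one, so $\mathcal E_s(\widehat w)\le C$.

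Let $w_b$ attain $F(b)$. Comparing the objective at $w_b$ and $\widehat w$, and using (8), gives $c\|\iota(w_b-\widehat w)\|^2\le\sum_sb_s\mathcal E_s(\widehat w)$. Hence $\|\nabla F(b)-\nabla F(0)\|\le C\|b\|^{1/2}$.

Apply Step 1 at $(\eta,\dots,\eta)$ and at the point obtained by doubling its $s$th coordinate. Comparing difference quotients gives $|\partial_sF(0)-\partial_s\bar F(0)|\le C\sqrt\eta+o(1)$ for each fixed $\eta\in(0,1/2)$. Let $\eta\to0$. ∎

## C Proof of Theorem 3.1

It remains to identify the structure of $\mathbb K$. We identify the degree-$k$ part of $\mathcal L$ isometrically with $\mathbb S_k^G$, by sending coefficients $\vartheta$ to $\mathbf\Sigma_k^{1/2}\vartheta$, where $\mathbf\Sigma_k=\operatorname{diag}(\Sigma_{k,s})$. Let $H_kw$ be the degree-$k$ coefficients of $\iota w$. If $g\in\mathcal L$ has pure degree $k$ and coefficients $\vartheta$, then $\iota^*g=H_k^*\mathbf\Sigma_k\vartheta$.

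### C.1 Gated Polynomials

Let $\mathcal G_k\subset\mathbb S_k$ consist of the tensors whose contraction with each $\mu_s$ (in one slot), and with each $\Sigma_s$ and with $I$ (in two slots), vanishes. Its codimension is $O(d^{k-1})$, or $O(d^{k-2})$ if all means vanish. Let $\Pi_k$ be the orthogonal projection onto $\mathcal G_k^G$. All lower-order terms of the Hermite tensor vanish against $T\in\mathcal G_k$, so
$$\langle T,W_{k,s}(x)\rangle=\langle T,x^{\otimes k}\rangle/\sqrt{k!}\quad\text{for every }s. \tag{9}$$

For $k\le L$, define a linear map from $\mathbb S_k^G=\mathbb R^G\otimes\mathbb S_k$ to feature space by
$$J_k(\gamma\otimes T)=\frac{d^{-k/2}}{\sqrt{k!}}\bigoplus_{m=k}^L\sqrt{\tilde a_m}\,(m)_k\operatorname{Sym}(T\otimes M_{m-k}^\gamma).$$
Its norm is $O(d^{-k/2})$. Put $\widetilde{\mathcal C}_k=d^{-k}\widetilde\Gamma_k\otimes I$.

**Lemma C.1.** *For $k,l\le L$:*

1. $\|(H_k^*-J_k)\Pi_k\|\le Cd^{-k/2-1}$.
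2. $\|\Pi_kJ_k^*J_l\Pi_l-\mathbf 1_{k=l}\,\widetilde{\mathcal C}_k\Pi_k\|\le Cd^{-(k+l)/2-1}$.
3. *Under Assumption 3.2, for $k\le\ell$ and uniformly over $\mathbf T\in\mathcal G_k^G$, the function $\iota J_k\mathbf T$ is within $o(\|\mathcal C_k\mathbf T\|)$ of the pure degree-$k$ element of $\mathcal L$ with coefficients $\mathcal C_k\mathbf T$.*

*Proof.* Write $\otimes_i$ for contraction in $i$ slots. For $T\in\mathcal G_k$, fixed $a,j$, and $1\le i\le\min(k,j)$, we claim
$$\big\|T\otimes_i\mathbb E_s[\|z\|^az^{\otimes j}]\big\|\le C\|T\|/d. \tag{10}$$
By Lemma A.1(3), we may take $a=0$. A term of Wick's formula survives only if each contracted slot belongs to a factor $\Sigma_s/d$ whose other slot is free. Such a factor acts on $T$ as an operator of norm $O(1/d)$. All other factors have bounded Frobenius norm, so (10) follows.

*Part 1.* Gaussian integration by parts gives
$$H_k^*(\gamma\otimes T)=\frac{d^{-k/2}}{\sqrt{k!}}\sum_s\gamma_s\,\mathbb E_s\langle T,\nabla_z^k\rangle\phi(z/\|z\|).$$
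The singularity at zero is integrable for large $d$. Since $T$ is traceless, Leibniz's rule gives
$$\langle T,\nabla_z^k\rangle\big(\|z\|^{-m}z^{\otimes m}\big)=\sum_{i=(k-m)_+}^kc_{m,k,i}\,\|z\|^{-m-2i}\operatorname{Sym}\big(T\otimes_iz^{\otimes(m-k+2i)}\big),$$
with $c_{m,k,0}=(m)_k$ and all coefficients independent of $d$. By (10), the terms with $i\ge1$ have expectation $O(\|T\|/d)$. By Lemma A.1(3), the term $i=0$ has expectation $(m)_k\operatorname{Sym}(T\otimes M_{m-k}^s)+O(\|T\|/d)$.

*Part 2.* The product $\langle\operatorname{Sym}(T\otimes M),\operatorname{Sym}(T'\otimes M')\rangle$ is an average over matchings of the $m$ slots. By (10), a matching that joins $T$ to $M'$, or $T'$ to $M$, contributes $O(\|T\|\|T'\|/d)$. Other matchings exist only when $k=l$. They form a fraction $\binom mk^{-1}$ of all matchings, and each contributes $\langle T,T'\rangle\langle M,M'\rangle$. Now use $(m)_k^2/\big(k!\binom mk\big)=(m)_k$ and (6).

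*Part 3.* By (9), on group $s$,
$$\iota J_k(\gamma\otimes T)=d^{-k}\|z\|^{-k}\langle T,W_{k,s}\rangle\,\chi_\gamma(u),\qquad\chi_\gamma(u)=\sum_{m=k}^L\tilde a_m(m)_k\langle M_{m-k}^\gamma,u^{\otimes(m-k)}\rangle .$$
The gate $\chi_\gamma$ has mean $(\widetilde\Gamma_k\gamma)_s$. For centered groups, its odd terms vanish. Lemma A.1(4), equation (6) and Lemma A.4 therefore give
$$\chi_\gamma=(\Gamma_k\gamma)_s+O_*\big(\epsilon_d(\gamma^\top\Gamma_k\gamma)^{1/2}+d^{-2}\|\gamma\|\big).$$
Since $\lambda_{\min}(\Gamma_k)\gg\epsilon_d^2\ge d^{-2}$, this error is $o(\|\Gamma_k\gamma\|)$ in every $L^q$. Hölder's inequality proves part 3 for $\mathbf T=\gamma\otimes T$. For general $\mathbf T$, expand in an orthonormal eigenbasis of $\Gamma_k$. The $G$ resulting terms of $\mathcal C_k\mathbf T$ are orthogonal, so their errors sum to $o(\|\mathcal C_k\mathbf T\|)$. ∎

### C.2 Variance Terms

**Lemma C.2.** *Let $\mathbb K'=\bigoplus_{k\le L}\mathbf\Sigma_k^{1/2}\widetilde{\mathcal C}_k\mathbf\Sigma_k^{1/2}$. Then $\|\mathbb K-\mathbb K'\|_1\to0$. Assumption 3.2 is not needed.*

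*Proof.* Define $\iota_0$ like $\iota$, with $z$ in place of $u$. Then $\|\iota-\iota_0\|_{HS}^2=\sum_s\mathbb E_s\|\phi(u)-\phi(z)\|^2\to0$. The range of $\iota_0$ has degree at most $L$, and its degree-$k$ part has norm $O(d^{-k/2})$ by Lemma A.1(2).

Let $\mathcal P$ be the bounded operator on $\mathcal L$ that removes degrees above $L$ and applies $\Pi_k$ to the remaining coefficients. Counting ranks gives $\|(I-\mathcal P)\iota_0\|_{HS}^2=O(1/d)$. Hence $\|\iota-\mathcal P\iota\|_{HS}\to0$, and so $\|\mathbb K-\mathcal P\mathbb K\mathcal P^*\|_1\to0$.

The $(k,l)$ block of $\mathcal P\mathbb K\mathcal P^*$ is $\mathbf\Sigma_k^{1/2}\Pi_kH_kH_l^*\Pi_l\mathbf\Sigma_l^{1/2}$. By Lemma C.1(1–2), it equals $\mathbf 1_{k=l}\mathbf\Sigma_k^{1/2}\widetilde{\mathcal C}_k\Pi_k\mathbf\Sigma_k^{1/2}$ up to an error of norm $O(d^{-(k+l)/2-1})$ and rank $O(d^{\min(k,l)})$. That error has trace norm $O(1/d)$. Removing $\Pi_k$ costs another $O(1/d)$. ∎

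### C.3 Bias Terms

Trace-norm approximation does not resolve the small eigenvalues of $\Gamma_k$. The next lemma does.

**Lemma C.3.** *For deterministic $\alpha\in[cn,Cn]^G$, the residual $r=(I+\mathbb K\alpha)^{-1}f$ is within $o(1)$ of the element of $\mathcal L$ that has coefficients $e_k=(I+\mathcal C_kA_k)^{-1}\theta_k$ for $k\le\ell$ and agrees with $f$ in higher degrees.*

*Proof.* Put $\mathbf T_k=\Pi_kA_ke_k$ and $w=\sum_{k\le\ell}J_k\mathbf T_k$. Let $r'$ have coefficients $A_k^{-1}\mathbf T_k$ for $k\le\ell$ and agree with $f$ above degree $\ell$.

Since $\Pi_k$ commutes with $\mathcal C_k$, we have $\mathcal C_k\mathbf T_k=\Pi_k(\theta_k-e_k)$. The vectors $e_k-A_k^{-1}\mathbf T_k$ and $(I-\Pi_k)(\theta_k-e_k)$ are images of $\theta_k$ under bounded deterministic operators of rank at most $G\operatorname{codim}\mathcal G_k$. By Assumption 3.3, both are $o(1)$. It thus suffices to show $\|r-r'\|=o(1)$.

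By these estimates and Lemma C.1(3), the primal defect $\xi=f-r'-\iota w$ satisfies $\|\xi\|=o(1)$. The dual defect is
$$\zeta=w-\iota^*\alpha r'=\sum_{k\le\ell}(J_k-H_k^*)\mathbf T_k-\iota^*\alpha f_{>\ell}.$$
We have $\|\mathbf T_k\|\le Cn$ and $\|\mathcal C_k\mathbf T_k\|\le C$. Lemmas C.1(1) and A.4 give
$$\|(J_k-H_k^*)\mathbf T_k\|^2\le Cd^{-k-2}\|\mathbf T_k\|^2\le\frac{C\langle\mathbf T_k,\mathcal C_k\mathbf T_k\rangle}{d^2\lambda_{\min}(\Gamma_k)}=o(n).$$
Lemma A.3(3) gives $\|\iota^*\alpha f_{>\ell}\|^2\le Cn^2d^{-\kappa-1/2}=o(n)$. Hence $\|\zeta\|^2=o(n)$.

The definitions imply the exact identity $r-r'=(I+\mathbb K\alpha)^{-1}(\xi+\iota\zeta)$. Conjugating by $\alpha^{1/2}$ shows that $\|(I+\mathbb K\alpha)^{-1}\|\le C$ and $\|(I+\mathbb K\alpha)^{-1}\iota\|\le Cn^{-1/2}$. The claim follows. ∎

### C.4 Completing the Proof

We start from Proposition B.2. By Lemmas B.1, C.2 and A.4, we may compute $\tau$ and $V$ from $\mathbb K'$, with $\Gamma_k$ in place of $\widetilde\Gamma_k$ for $k\le\ell$. The error is $o(1)$, uniformly in $\alpha\in[cn,Cn]^G$. The blocks $k\le\ell$ give exactly the traces in Definition 3.1.

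A block with $\ell<k\le L$ has norm $o(1/n)$ and bounded trace. It contributes $o(1/n)$ to $\operatorname{tr}(I_s\Omega I_t\Omega)$. Its contribution to $\tau_s$ is
$$d^{-k}\widetilde\Gamma_k(s,s)\operatorname{tr}\Sigma_{k,s}+o(1)=\frac{p^{(k)}(\rho_{ss})}{k!}(1-\rho_{ss})^k+o(1),$$
because $k!\operatorname{tr}\Sigma_{k,s}=(\operatorname{tr}\Sigma_s)^k+O(d^{k-1})$. Summed over all $0\le k\le L$, the main terms on the right equal $p(1)$. Also $p^{(k)}(\rho_{ss})=h^{(k)}(\rho_{ss})$ for $k\le\ell$. So $\lambda_s'$ plus the contributions of the blocks $k>\ell$ equals $\lambda_s+\nu_s+o(1)$. In particular, $\nu_s\ge c$.

Lemma B.1 therefore also applies to (1), with penalties $\lambda_s+\nu_s$. It gives a unique solution and the bound on $(I-V)^{-1}$. The two fixed-point maps agree up to a factor $1+o(1)$, so by contraction their fixed points do too. Hence the two matrices $V$ agree up to $o(1)$. The two vectors $B$ agree up to $o(1)$ by Lemmas B.1 and C.3. ∎

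## D Proofs of Theorem 4.1 and Corollary 4.2

Take $\kappa=j+1$. All $\rho_{st}\to0$, so $\Gamma_k(s,t)\to k!\,a_k$.

**Fixed point and variance.** For $k\le j$, we have $\|\Omega_k\|\le C/n$, so the $k$th trace in (1) is $O(d^k/n)=o(1)$. For $k>j$, we have $\|A_k\mathcal C_k\|\to0$, so that trace tends to $a_k$, and $e_k=\theta_k+o(1)$. Hence $\alpha_s/n=\pi_s+o(1)$. Moreover,
$$V_{st}\le C\sum_{k\le\ell}\min(d^k/n,\ n/d^k)\to0 .$$
The same argument applies with $G=1$. There $\Gamma_k\ge c$, so $e_k=o(1)$ for $k\le j$. This gives the separate risks.

**The discrepancy.** Let $\gamma=(1,-1)$. In case (a), the odd moments vanish and $M_2^\gamma=(\Sigma_1-\Sigma_2)/d+O(1/d)$. Also $\|M_i^\gamma\|=O(1/d)=o(\delta)$ for $i\ge4$.

In case (b), $M_i^s=(\mu_s/\sqrt d)^{\otimes i}+O(d^{-1/2})$ and $\delta\gg d^{-1/2}$. So $M_1^\gamma=(\mu_1-\mu_2)/\sqrt d+o(\delta)$, and $\|M_i^\gamma\|=o(\delta)$ for $i\ge2$. The covariance term of $\delta_k^2$ is negligible in this case.

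In both cases, (6) and Lemmas A.2 and A.4 give $\gamma^\top\Gamma_k\gamma=(1+o(1))\delta_k^2$. The left side is the squared maximum mean discrepancy for $h^{(k)}$. Since $M_0^\gamma=0$ and $\|M_i^1\|\to0$ for $i\ge1$, we also have $\Gamma_k(1,1)-\Gamma_k(1,2)=o(\delta)$. Therefore
$$\frac{\det\Gamma_k}{\Gamma_k(1,1)}=\gamma^\top\Gamma_k\gamma-\frac{(\Gamma_k(1,1)-\Gamma_k(1,2))^2}{\Gamma_k(1,1)}=(1+o(1))\delta_k^2 .$$

**The residual for $k\le j$.** The penalty in (2) equals
$$\frac{d^k\|\vartheta_1\|^2}{\Gamma_k(1,1)}+\frac{d^k\,\Gamma_k(1,1)}{\det\Gamma_k}\Big\|\vartheta_2-\frac{\Gamma_k(1,2)}{\Gamma_k(1,1)}\vartheta_1\Big\|^2 .$$
Rescale $\vartheta_1$ by $\Gamma_k(1,2)/\Gamma_k(1,1)$, which tends to one, and divide (2) by $n$. Uniformly in $\vartheta$, the result is $(1+o(1))\mathcal J(\vartheta)+o(1)$, where
$$\mathcal J(\vartheta)=\sum_s\pi_s\|\theta_{k,s}-\vartheta_s\|_{k,s}^2+\frac{d^k}{n\delta_k^2}\|\vartheta_1-\vartheta_2\|^2 .$$
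This function is uniformly strongly convex and has a bounded minimum, so the two minimizers differ by $o(1)$.

At the minimizer of $\mathcal J$, put $T=d^k(\vartheta_1-\vartheta_2)/(n\delta_k^2)$. The first-order conditions read $\theta_{k,1}-\vartheta_1=Z_{k,1}T$ and $\theta_{k,2}-\vartheta_2=-Z_{k,2}T$. Subtracting gives
$$\theta_{k,1}-\theta_{k,2}=\big(Z_{k,1}+Z_{k,2}+n\delta_k^2d^{-k}I\big)T,$$
which proves (3). ∎

**Proof of Corollary 4.2.** The tensor $v^{\otimes k}$ is within $O(d^{-1/2})$ of its traceless part over the given subspace. By rotation invariance and Schur's lemma, the second moment of that part is a multiple of the identity on a space of dimension of order $d^k$. So Assumption 3.3 holds.

Since $k\le j$, both separate risks vanish. Finally, $v^{\otimes k}$ is an eigenvector of $\Sigma_{k,s}$ with eigenvalue $r_s^k$. Substituting into (3), with $n\delta_k^2/d^k$ tending to $0$ or to $\infty$, gives the limits. ∎

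## E Proof of Theorem 5.1

Take $\kappa=j+1$ and $D=d^{j+1}$. We construct a dual witness and show that it is almost orthogonal to $\mathcal S$, viewed as a subspace of $\mathcal L$.

**Step 1: the witness.** Let $\theta^\circ$ attain the minimum in the theorem. Let $r\in\mathcal L$ vanish below degree $j$, have coefficients $\theta_{j,s}-\theta^\circ$ in degree $j$, and agree with $f$ above degree $j$. Optimality gives
$$\sum_sq_s\Sigma_{j,s}(\theta_{j,s}-\theta^\circ)=0. \tag{11}$$
Hence $\langle f,qr\rangle=\langle r,qr\rangle$, and this number is the claimed lower bound. For every $g$,
$$\sum_sq_sR_s(g)\ge2\langle f-g,qr\rangle-\langle r,qr\rangle=\langle r,qr\rangle-2\langle g,qr\rangle .$$
Since $0\in\mathcal S$, only $g$ with $\|g\|\le C$ matter. It suffices to show that $\langle g,qr\rangle=o(1)\|g\|$ uniformly on $\mathcal S$.

For $j\le k\le\ell$, let $\vartheta_k$ be the degree-$k$ coefficients of $qr$, and put $\mathbf T_k=\Pi_k\mathbf\Sigma_k\vartheta_k$. Obtain $\varrho$ from $qr$ by replacing each $\vartheta_k$ with $\mathbf\Sigma_k^{-1}\mathbf T_k$. Assumption 3.3 gives $\|\varrho-qr\|=o(1)$. We claim that
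$$\langle\varrho,\mathbb K\varrho\rangle=\Big\|\sum_{k=j}^\ell H_k^*\mathbf T_k+\iota^*qf_{>\ell}\Big\|^2\le C/D. \tag{12}$$
The terms above degree $j$ have norm $O(D^{-1/2})$ by Lemmas C.1(1) and A.3(3). By (11), the components of $\mathbf T_j$ sum to zero, so the term $m=j$ of $J_j\mathbf T_j$ cancels. Each other term contains a moment $M_i^s$ with $i\ge1$, which has norm $O(d^{-1/2})$ for centered groups. Thus $\|J_j\mathbf T_j\|=O(D^{-1/2})$, and Lemma C.1(1) gives (12).

**Step 2: a lower bound on norms in the span.** We show that, with probability tending to one,
$$\Big\|\iota\sum_i\xi_i\phi_i\Big\|^2\ge c\|\xi\|^2/D\quad\text{for all }\xi\in\mathbb R^n. \tag{13}$$
Let $S=\iota^*\iota=\sum_s\mathbb E_s\phi\phi^\top$, $\Psi=DS(I+DS)^{-2}$, and $v_i=\Psi^{1/2}\phi_i$. Then $\|\Psi\|\le1$, $S\succeq\Psi/D$, and $\mathbb Ev_iv_i^\top\preceq S\Psi\preceq I/D$. It suffices to bound the Gram matrix of the $v_i$ below by $cI$.

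*Diagonal.* We have $\mathbb E\|v_i\|^2=\operatorname{tr}(I_{s_i}Y^2)/D$, where $Y=D\mathbb K(I+D\mathbb K)^{-1}$. By Lemma C.2, replacing $\mathbb K$ with $\mathbb K'$ changes this by $o(1)$. The degree-$(j+1)$ block of $\mathbb K'$ has dimension $O(D)$, norm $O(1/D)$, and trace at least $c$ on each group. The corresponding block $Y'$ therefore satisfies $\operatorname{tr}I_sY'\ge cD$. By Cauchy–Schwarz, $\operatorname{tr}I_sY'^2\ge cD$. Lemma A.3(1) and a union bound now give $\min_i\|v_i\|^2\ge c$ with probability tending to one.

*Off-diagonal.* Let $\Xi$ be the off-diagonal part of the Gram matrix. Applying Lemma A.3(2) conditionally shows that its entries are $O_*(D^{-1/2})$. We follow the decoupling argument of Vershynin (2012). Averaging over a uniformly random subset of indices gives
$$\mathbb E\|\Xi\|\le4\max_{\mathcal I}\mathbb E\|\Xi_{\mathcal I,\mathcal I^c}\|.$$
We use the following inequality for independent random vectors $\zeta_i$ in dimension at most $n$ (Tropp, 2016):
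$$\mathbb E\Big\|\sum_i\zeta_i\zeta_i^\top\Big\|\le2\Big\|\sum_i\mathbb E\zeta_i\zeta_i^\top\Big\|+C\log(2n)\,\mathbb E\max_i\|\zeta_i\|^2 .$$
Given the samples in $\mathcal I^c$, the rows of $\Xi_{\mathcal I,\mathcal I^c}$ are independent, and each has a second-moment matrix of norm at most $(C+\|\Xi_{\mathcal I^c,\mathcal I^c}\|)/D$. The entry bounds show that the expected maximum squared row norm is at most $C_\eta n^{1+\eta}/D$ for each $\eta>0$. Hence
$$(\mathbb E\|\Xi\|)^2\le\frac{Cn}{D}(1+\mathbb E\|\Xi\|)+\frac{C_\eta n^{1+\eta}\log(2n)}{D}.$$
Since $n\le Dd^{-\varepsilon}$, a small $\eta$ gives $\mathbb E\|\Xi\|\to0$. This proves (13).

**Step 3: orthogonality.** Let $g=\sum_i\xi_iK(\cdot,x_i)$ and $g_p=\iota\sum_i\xi_i\phi_i$. By (5) and (13), uniformly in $\xi$,
$$\|g-g_p\|\le O_P(\sqrt n\,d^{-N/2})\|\xi\|=o(1)\|g_p\|.$$
Split $\varrho=\varrho_++\varrho_-$ along the eigenvalues of $\mathbb K$ above and below $d^{\varepsilon/2}/D$. By (12),
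$$\|\varrho_+\|^2\le Cd^{-\varepsilon/2},\qquad\|\mathbb K\varrho_-\|^2\le Cd^{\varepsilon/2}/D^2 .$$
The function $\varrho_-$ is independent of the inputs. Cauchy–Schwarz, Markov's inequality and (13) give, uniformly in $\xi$,
$$|\langle g_p,\varrho_-\rangle|=\Big|\sum_i\xi_i(\mathbb K\varrho_-)(x_i)\Big|\le\|\xi\|\,O_P\big(\sqrt n\,d^{\varepsilon/4}/D\big)\le O_P(d^{-\varepsilon/4})\|g_p\|.$$
Together, these estimates give $\langle g,qr\rangle=o(1)\|g\|$, which proves the lower bound.

**Attainment.** If $\|\Sigma_1-\Sigma_2\|_F^2\ge cd$, then $\delta^2\asymp1/d$. So $n\delta_k^2/d^k$ tends to infinity for $k<j$ and to zero for $k=j$. Choose bounded $\lambda_s\ge0$ with $\pi_s$ proportional to $q_s$. Theorem 4.1 then gives $X_s=\|\theta_{j,s}-\theta^\circ\|_{j,s}^2+o(1)$. ∎

## F Proof of Proposition 5.2

**Approximation.** Let $\Delta=\Sigma_1-\Sigma_2$, and define
$$\chi(x)=\frac{x^\top\Delta x-\operatorname{tr}\Delta\Sigma_2}{\|\Delta\|_F^2},\qquad g^*(x)=\langle w_2,x\rangle+\chi(x)\langle w_1-w_2,x\rangle .$$
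The gate $\chi$ has mean one on group 1, mean zero on group 2, and variance $O(1/d)$. Hence $R_s(g^*)\to0$ for both groups.

Both $\|\Delta\|_1$ and $|\operatorname{tr}\Delta\Sigma_2|$ are $O(d)=O(\|\Delta\|_F^2)$. Diagonalize $\Delta$ and use $6a^2b=(b+a)^3+(b-a)^3-2b^3$. This writes $g^*$ as a combination of functions $\langle v,x\rangle$ and $\langle v,x\rangle^3$, with unit vectors $v$ and bounded total absolute weight.

Replacing $x$ by $\sqrt d\,u$ changes each such function by $o(1)$ in $L^2$, uniformly in $v$. Since $\langle v,\sqrt d\,u\rangle=O_*(1)$, each can be approximated to any fixed accuracy by a piecewise linear function that does not depend on $d$ or $v$. Clipping adds at most $\|f_s\mathbf 1_{|f_s|>\beta}\|_{L^2}$ to the error. As $\beta\to\infty$, we obtain $\inf_{g\in\mathcal N_\beta}\sum_sR_s(g)\to0$.

**Estimation.** We use the standard Rademacher argument for norm-bounded networks (Bach, 2017). Symmetrization and contraction give
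$$\mathbb E\sup_{g\in\mathcal N_\beta}\Big|\frac1n\sum_i\big(g(x_i)^2-2y_ig(x_i)\big)-\sum_s\frac{n_s}{n}\mathbb E_s(g^2-2f_sg)\Big|\le C\beta^2\sqrt{d/n}=C(d/n)^{1/4}.$$
Therefore $\sum_s(n_s/n)R_s(\widehat g)=o(1)$. Since $n_s\ge cn$, both risks vanish. ∎
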